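# One correct candidate model suffices: sharp efficiency guarantees for joint modeling of endpoints in randomized controlled trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Most randomized controlled trials measure several endpoints, and a joint model can use the secondary ones to sharpen the estimated effect on the primary one. Wolf, Koopmeiners and Vock proved that a Gaussian one-factor model, if correct for all endpoints, is asymptotically at least as efficient as the difference in means. In practice there are several candidate models, and most of them may be wrong. We show that it is enough for an unidentified fraction $\kappa>0$ of the candidates, possibly a single one, to be correct. Normality is not needed, and the other candidates may be wrong by any amount, including amounts too small to detect. We give explicit estimators with a strict, uniform reduction in asymptotic mean squared error, and uniformly valid confidence intervals strictly shorter than the usual one. We also find the best possible guarantees as $\kappa\to0$. The share of the weakest candidate's variance reduction that can be guaranteed is $\{2+o(1)\}\kappa^2\log(1/\kappa)$, and the normal critical value $z$ can be lowered by $\{1+o(1)\}\pi^2\kappa^2/(2z)$. Both are attained for every library of candidates, and neither can be improved for the library of one-factor models built on all pairs of secondary endpoints.

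## 1 Introduction

Randomized controlled trials (RCTs) are often too small to give a precise answer for the endpoint or subgroup that matters most. Secondary endpoints are an attractive source of precision because they have already been collected. Using them requires a model that ties them to the primary endpoint, and randomization does not protect against errors in that model.

Wolf et al. (2025) proposed a structural equation model (SEM) in which treatment acts on all endpoints through one latent variable. Their Theorem 1 shows that, if the Gaussian SEM is correct, its maximum likelihood estimator has asymptotic variance no larger than the difference in means. Their Theorem 2 treats model averaging at a fixed distribution. Recently, Wolf et al. (2026) added covariate adjustment and, in a tobacco trial, averaged over the SEMs for all six pairs of four biomarkers. In the simulations of both papers, averaging reduces bias and undercoverage under misspecification but does not remove them.

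This difficulty is known to be general. Oracle properties at a fixed distribution hide large risks at nearby distributions (Leeb and Pötscher, 2008). Moreover, an unbiased estimator of a scalar cannot be uniformly improved using another estimator whose bias is unrestricted (Oberst et al., 2022). Existing theory therefore accepts some increase in worst-case risk (Bickel, 1984; Armstrong et al., 2023) or works with bounds on the biases (Lin et al., 2026).

We use a different kind of information, namely that some member of a prespecified library of models is correct. We do not assume that this member can be identified or that correct members form a majority. We also place no upper or lower bound on the errors of the other members. This yields a strict gain in both estimation and inference, and we determine the optimal size of each gain, with its constant, when few candidates are correct. The efficiency theorem of Wolf et al. (2025) corresponds to a library with one member.

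Section 2 defines the estimators and states the results. Section 3 works through a trial with three endpoints, and Section 4 discusses related work and limitations.

## 2 Approaches to Combining Joint Models

### 2.1 Notation and Preliminaries

We observe $n$ independent copies of $(A,Y)$, where $Y=(Y_1,\ldots,Y_P)^T$ holds the endpoints and $A$ is a binary treatment with fixed variance $v>0$. Write
$$\beta_p=E(Y_p\mid A=1)-E(Y_p\mid A=0),\qquad \sigma_{pq}=E\{\operatorname{Cov}(Y_p,Y_q\mid A)\}.$$
The target is $\tau=\beta_1$.

Let $\mu$ collect the control-arm means, the $\beta_p$, and the $\sigma_{pq}$ with $p<q$, and let $\hat\mu$ be its sample analogue. The difference in means, or saturated estimator, is one coordinate, $\hat\tau_{\rm Sat}=e^T\hat\mu$. Let $\Omega$ be the covariance matrix of the influence function of $\hat\mu$, and let $\hat\Omega$ be its usual empirical estimate. The asymptotic variance of $\hat\tau_{\rm Sat}$ is $\sigma^2=e^T\Omega e$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

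To obtain uniform statements, we let the distribution depend on $n$, with parameters $\mu_n$, $\Omega_n$ and $\tau_n$. The asymptotic mean squared error is
$$\operatorname{AMSE}(\hat\tau)=\lim_{B\to\infty}\limsup_{n\to\infty}E\min\{n(\hat\tau-\tau_n)^2,B\}.$$
Unlike the asymptotic variance, it accounts for bias.

### 2.2 Candidate Structural Equation Models

A *library* consists of $M$ vector-valued functions $h_1,\ldots,h_M$. Candidate $j$ is *correct* if $h_j(\mu_n)=0$.

The main example is the SEM for the primary endpoint and a set $S\subset\{2,\ldots,P\}$ with $|S|\ge2$:
$$Y_p=\nu_p+\lambda_p\eta+\epsilon_p\quad(p\in\{1\}\cup S),\qquad \eta=\gamma A+\epsilon_0 .$$
Given $A$, the errors are centered and uncorrelated, with variance $1$ for $\epsilon_0$ and $\theta_p>0$ for $\epsilon_p$. Endpoints outside $S$ are unrestricted.

With the conventions $\sigma_{0p}=\sigma_{p0}=\beta_p$ and $\lambda_0=\gamma$, this model says that $\sigma_{pq}=\lambda_p\lambda_q$ for $p\ne q$. Fix distinct $r,s\in S$ and let $S^0=(\{0\}\cup S)\setminus\{r,s\}$. The candidate function has components
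$$\sigma_{1p}\sigma_{rs}-\sigma_{pr}\sigma_{1s},\qquad \sigma_{1p}\sigma_{rs}-\sigma_{ps}\sigma_{1r},\qquad \sigma_{pq}\sigma_{rs}-\sigma_{pr}\sigma_{qs}, \tag{1}$$
where the first two run over $p\in S^0$ and the third over $p<q$ in $S^0$.

Where $\sigma_{1r}\sigma_{1s}\sigma_{rs}>0$, the Jacobian of (1) has full row rank, being triangular in $(\sigma_{pr},\sigma_{ps},\sigma_{pq})$. In that region (1) vanishes exactly when the product structure holds, with $\lambda_1^2=\sigma_{1r}\sigma_{1s}/\sigma_{rs}$ and $\lambda_p=\sigma_{1p}/\lambda_1$.

We call a library of such SEMs *nearly disjoint* if any two of its sets $S_j$ share at most one endpoint. The library of all pairs is nearly disjoint.

Other candidates are allowed, including a single component of (1). For a binary primary endpoint under the probit SEM with Gaussian secondary endpoints, put $z_a=\Phi^{-1}\{E(Y_1\mid A=a)\}$. Then (1) applies with $\beta_1$ replaced by $z_1-z_0$ and $\sigma_{1p}$ by $\sigma_{1p}/E\phi(z_A)$ for $p\ge2$.

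Let $H_j$ be the Jacobian of $h_j$, and define
$$V_j=H_j\Omega H_j^T,\qquad c_j=H_j\Omega e,\qquad \Delta_j=c_j^TV_j^{-1}c_j .$$
With hats denoting plug-in estimates, the standard one-step moment estimator and fit statistic (Hansen, 1982; Browne, 1984) are
$$\hat\tau_j=\hat\tau_{\rm Sat}-\hat c_j^T\hat V_j^{-1}h_j(\hat\mu),\qquad Q_j=n\,h_j(\hat\mu)^T\hat V_j^{-1}h_j(\hat\mu).$$
If candidate $j$ is correct, $\hat\tau_j$ has asymptotic variance $\sigma^2-\Delta_j$. Thus $\Delta_j$ is the gain this estimator gives an investigator who knows that candidate $j$ is correct.

### 2.3 Estimators Based on Bounded Corrections

Suppose that at least $k\ge1$ candidates are correct, and put $\kappa=k/M$. The choice $k=1$ is the weakest assumption.

We first discard candidates that fit very badly, retaining
$$\hat J=\{j:Q_j\le U\log n\},$$
where $U$ is uniform on $[1,2]$ and independent of the data. The random threshold keeps the selection asymptotically independent of the estimation errors, even for borderline candidates. If $\hat J$ is empty, or an expression below is undefined, we report $\hat\tau_{\rm Sat}$.

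For point estimation, let $\psi_c(x)=\max\{-c,\min(x,c)\}$. For $0<x<1$, let $c(x)>0$ solve Huber's (1964) equation
$$2\phi(c)/c-2\Phi(-c)=(1-x)/x, \tag{2}$$
and set $c(x)=\infty$ for $x\ge1$. With $\hat\Delta=\min_{j\in\hat J}\hat\Delta_j$, define
$$\hat\tau_{\rm Avg}=\hat\tau_{\rm Sat}+\frac{(\hat\Delta/n)^{1/2}}{|\hat J|}\sum_{j\in\hat J}\psi_{c(k/|\hat J|)}\left\{\frac{\hat\tau_j-\hat\tau_{\rm Sat}}{(\hat\Delta_j/n)^{1/2}}\right\}.$$
This is a model average in which each candidate has limited influence.

For confidence intervals (CIs), put $\tilde\tau_j=\hat\tau_{\rm Sat}+(\hat\sigma^2/\hat\Delta_j)(\hat\tau_j-\hat\tau_{\rm Sat})$. For a constant $a>0$, define
$$\hat\tau_{\rm Pen}=\arg\min_y\Big\{\frac12(y-\hat\tau_{\rm Sat})^2+\frac{a\hat\sigma}{\sqrt n\,|\hat J|}\sum_{j\in\hat J}|y-\tilde\tau_j|\Big\}.$$

### 2.4 Theoretical Large Sample Results

Call a sequence of distributions *regular* if:

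- $\sup_nE\|Y\|^8<\infty$ and $(\mu_n,\Omega_n)\to(\mu,\Omega)$;
- each $h_j$ is twice continuously differentiable near $\mu$;
- each $V_j$ is nonsingular at $(\mu,\Omega)$.

From now on $\sigma^2$ and $\Delta_j$ denote limiting values, and
$$\Delta_*=\min\{\Delta_j:h_j(\mu)=0\}.$$
Let $\mathcal S_k$ be the set of regular sequences that have at least $k$ correct candidates at every $n$ and have $\Delta_*>0$. For the other candidates, $h_j(\mu_n)$ may stay away from zero or approach it at any rate.

Our first result concerns mean squared error. Define the *guaranteed share* $G$ as the supremum of all $x$ for which some possibly randomized estimator has $\operatorname{AMSE}\le\sigma^2-x\Delta_*$ along every sequence in $\mathcal S_k$.

**Theorem 1 (Guaranteed Efficiency Gain).**

*(a) For every library and every sequence in $\mathcal S_k$,*
$$\operatorname{AMSE}(\hat\tau_{\rm Avg})\le\sigma^2-\kappa\,[2\Phi\{c(\kappa)\}-1]\,\Delta_*<\sigma^2=\operatorname{AMSE}(\hat\tau_{\rm Sat}).$$
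*If $k=1$ and only candidate $j$ has $h_j(\mu)=0$, then $\sqrt n(\hat\tau_{\rm Avg}-\tau_n)$ converges in distribution to $N(0,\sigma^2-\Delta_j)$. Along a regular sequence with $h_j(\mu)\ne0$ for all $j$, $\Pr(\hat\tau_{\rm Avg}=\hat\tau_{\rm Sat})\to1$.*

*(b) For every library, $G\ge\{2-o(1)\}\,\kappa^2\log(1/\kappa)$.*

*(c) For every nearly disjoint library, $G\le\{2+o(1)\}\,\kappa^2\log(1/\kappa)$.*

*The $o(1)$ terms depend only on $\kappa$ and vanish as $\kappa\to0$.*

To recover the earlier theorem, take $M=k=1$ and $S=\{2,\ldots,P\}$. Under a Gaussian SEM with $\lambda_1\lambda_r\lambda_s\ne0$, the one-step estimator is asymptotically equivalent to the constrained maximum likelihood estimator (Aitchison and Silvey, 1958). The entry of $c_1$ for the component $\beta_1\sigma_{rs}-\beta_r\sigma_{1s}$ is $\theta_1\lambda_r\lambda_s/v\ne0$. Hence $\Delta_1>0$, and part (a) gives the inequality of Wolf et al. (2025) in strict form.

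The reason for (a) is that a small, bounded, monotone move toward a candidate cannot increase the risk to first order, whatever that candidate's bias. A move toward a correct candidate decreases it. Part (b) gains a logarithmic factor through a nonmonotone correction that undoes the noise in the candidates. For (c), we construct trials in which the candidates point to a lattice of treatment effects. The proof is in Appendix D.

Next we consider inference. Fix $\alpha,\rho\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha/2)$ and $\varsigma=(1/\rho-1)^{1/2}$. Call $t>0$ *attainable* if some possibly randomized estimator satisfies
$$\limsup_n\Pr\big(|\hat\tau-\tau_n|>t\hat\sigma/\sqrt n\big)\le\alpha$$
along every sequence in $\mathcal S_k$ with $\Delta_*\ge\rho\sigma^2$. Let $t^*$ be the infimum of the attainable values. The usual CI has $t=z$.

**Theorem 2 (Shortest Uniformly Valid Intervals).**

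*(a) Let $0<a\le t$ and $p_t=2\Phi(t/\varsigma)-1$. For every library and every sequence in $\mathcal S_k$ with $\Delta_*\ge\rho\sigma^2$,*
$$\limsup_n\Pr\big(|\hat\tau_{\rm Pen}-\tau_n|>t\hat\sigma/\sqrt n\big)\le(1+\kappa p_t)\Phi(-t-a)+(1-\kappa p_t)\Phi(-t+a).$$
*In particular, $t^*<z$.*

*(b) For every library, $t^*\le z-\{1-o(1)\}\,\pi^2\kappa^2/(2z)$.*

*(c) For every nearly disjoint library, each attainable $t$ satisfies*
$$2\Phi(-t)-\pi^2\kappa^2\phi(t)/t\le\alpha,$$
*and hence $t^*\ge z-\{1+o(1)\}\,\pi^2\kappa^2/(2z)$.*

*The $o(1)$ terms depend only on $(\kappa,\alpha,\rho)$ and vanish as $\kappa\to0$.*

The improvement in width has no logarithmic factor. Its leading term also does not depend on $\rho$, so in a large library weakly informative candidates shorten the CI as much as highly informative ones. The proof, in Appendix E, uses the same correction function as Theorem 1(b) inside an estimating equation.

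## 3 Illustration with Three Endpoints

We evaluate the formulas in a design from Wolf et al. (2025). The endpoints are Gaussian with unit variances, $\gamma=0.5$, $\lambda=(0.5,0.7,0.6)^T$ and $v=1/4$, so $\sigma^2=4$. All values below are calculated limits or bounds, not simulation results.

Suppose that one of the two secondary endpoints may be affected by treatment directly, and we do not know which. Take $M=2$, $k=1$, and
$$h_1=\beta_1\sigma_{23}-\beta_2\sigma_{13},\qquad h_2=\beta_1\sigma_{23}-\beta_3\sigma_{12}.$$
Under the SEM, $c_1=c_2=1.26$, $V_1=0.837$ and $V_2=0.950$, and the two statistics have asymptotic covariance $0.583$. Thus $\Delta_1=1.90$ and $\Delta_2=1.67$, while imposing both restrictions gives a gain of $2.17$.

Table 1 adds a direct effect on $Y_3$. It compares $\hat\tau_{\rm Avg}$ with the average of the full SEM and saturated estimators weighted by the Bayesian information criterion (BIC). For a direct effect $u/\sqrt n$, contiguity implies that the BIC weight on the SEM tends to one. The BIC average then inherits the SEM estimator's asymptotic bias, $0.246u$.

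**Table 1.** AMSE under a direct effect of treatment on $Y_3$.

| Direct effect | Saturated | BIC average | $\hat\tau_{\rm Avg}$ |
|---|---|---|---|
| None | 4 | 1.83 | $\le3.12$ |
| $u/\sqrt n$ | 4 | $1.83+0.060u^2$ | $\le3.72$ |
| Fixed and nonzero | 4 | 4 | 2.10 |

The first bound in the last column is (D.1) with both candidates correct, and the other two entries follow from Theorem 1(a). The BIC average is better when the full SEM is exact, but its worst-case AMSE is infinite. In contrast, $\hat\tau_{\rm Avg}$ improves on the saturated estimator by at least 7% throughout. Theorem 2(a), with $\rho=0.41$ and $a=0.25$, shows that $\hat\tau_{\rm Pen}\pm1.91\hat\sigma/\sqrt n$ has asymptotic coverage of at least 95% in every row.

## 4 Discussion

We showed that secondary endpoints can improve precision uniformly when only one of many candidate models is correct. We also found the price of not knowing which one. With $k=1$, the best guaranteed share for a nearly disjoint library is asymptotically $2\log M/M^2$, whichever estimator is used. This favors a short library chosen on scientific grounds.

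Our assumption resembles that of multiply robust estimation (Han and Wang, 2013), where one correct model in a library gives consistency. Here consistency comes from randomization, and the correct model supplies efficiency. The setting also resembles semi-verified learning (Charikar et al., 2017), in which a small trusted sample is combined with data of which only a fraction is reliable.

Several ingredients are borrowed. Each term of $\hat\tau_{\rm Avg}$ is a limited translation rule (Efron and Morris, 1971; Bickel, 1984), and the share in Theorem 1(a) is Huber's (1964) minimal Fisher information. The tangent function and squared-sine prior in the proofs come from the bounded normal mean problem (Bickel, 1981). Zeytinoglu and Mintz (1984) studied fixed-width intervals in that problem, and Barletta and Dytso (2026) relate Fisher information to the support size of a Gaussian mixture. We also use deconvolution kernels (Stefanski and Carroll, 1990) and the splitting of a Gaussian vector by added noise (Rasines and Young, 2023). To our knowledge, the sharp guarantees for an arbitrarily correlated library are new.

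The results have limitations. They are asymptotic in $n$, and the exact values of $G$ and $t^*$ at a fixed $\kappa$ remain open. The estimators in parts (b) are designed for very small $\kappa$, and those in parts (a) are the ones to use with a small library. Theorem 2(c) concerns intervals whose width is a fixed multiple of the standard error. Finally, no gain is guaranteed if every candidate is slightly wrong.

Parts (a) and (b) use the data only through property (A.1) below. They therefore carry over to any covariate-adjusted $\hat\mu$ with that property.

## A Reduction to a Gaussian Problem

Write $\hat Z=\sqrt n(\hat\tau_{\rm Sat}-\tau_n)$ and $\hat W_j=\sqrt n(\hat\tau_{\rm Sat}-\hat\tau_j)$.

**Lemma 1.** *Every subsequence of a sequence in $\mathcal S_k$ has a further subsequence along which the following hold.*

*(i) There are nested sets $J(u)$, $1\le u\le2$, with $\Pr\{\hat J=J(U)\}\to1$. Each contains all correct candidates, and $\Delta_j\ge\Delta_*$ for each of its members.*

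*(ii) $(\hat Z,(\hat W_j)_{j\in J(2)})$ converges in distribution to $(Z,W)$, where $W_j=B_j+W_j^0$ and $(Z,W^0)$ is centered Gaussian. The constants $B_j\in[-\infty,\infty]$ vanish for correct candidates, and*
$$\operatorname{Var}Z=\sigma^2,\qquad \operatorname{Var}W_j^0=\operatorname{Cov}(Z,W_j^0)=\Delta_j.$$

*Proof.* The statistics $\hat\mu$ and $\hat\Omega$ are smooth functions of the treated fraction and of arm-specific sample moments of order at most four. Bounded eighth moments, Lyapunov's theorem and the delta method give
$$\sqrt n(\hat\mu-\mu_n)\overset d\to\Xi\sim N(0,\Omega),\qquad \hat\Omega-\Omega_n=O_p(n^{-1/2}). \tag{A.1}$$
With $x_{nj}=\sqrt n\,h_j(\mu_n)$, Taylor's theorem gives
$$\sqrt n\,h_j(\hat\mu)=x_{nj}+H_j\sqrt n(\hat\mu-\mu_n)+o_p(1).$$

Let $c_{nj}$ and $V_{nj}$ be the values of $c_j$ and $V_j$ at $(\mu_n,\Omega_n)$. Pass to a subsequence on which the set of correct candidates is constant and the extended-real limits
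$$\ell_j=\lim x_{nj}^TV_j^{-1}x_{nj}/\log n,\qquad B_j=\lim c_{nj}^TV_{nj}^{-1}x_{nj}$$
exist. Then $Q_j/\log n\to\ell_j$ in probability. Correct candidates have $\ell_j=B_j=0$, and candidates with $h_j(\mu)\ne0$ have $\ell_j=\infty$. Since $U$ has no atoms, (i) holds with $J(u)=\{j:\ell_j<u\}$.

For $j\in J(2)$ we have $x_{nj}=O(\sqrt{\log n})$, so
$$(\hat c_j^T\hat V_j^{-1}-c_{nj}^TV_{nj}^{-1})x_{nj}=O_p(\sqrt{\log n/n}).$$
Hence (ii) holds with $Z=e^T\Xi$ and $W_j^0=c_j^TV_j^{-1}H_j\Xi$. ∎

Each estimator we construct has scaled error $\hat Z$ plus a correction. The correction depends on $\hat J$, the $\hat W_j$, the estimated covariance matrix of $(Z,W^0)$, and possibly auxiliary normal variables. These variables are generated from independent standard normals using symmetric square roots of estimated covariance matrices.

In each case the correction is continuous at the values the limit can take, including infinite ones. By the continuous mapping and portmanteau theorems, it suffices to bound the limiting error's second moment, or the probability that its absolute value is at least $t\sigma$.

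We condition on $U$, relabel $J(U)=\{1,\ldots,m\}$ with $k\le m\le M$, and rescale so that $\sigma=1$. We write $\langle f(x)\rangle=m^{-1}\sum_jf(x_j)$, with functions extended to $\pm\infty$ by their limits.

We use Stein's (1981) identity in the following form. If $(Z,D)$ is Gaussian, $EZ=0$ and $g$ is Lipschitz, then $E\{Zg(D)\}$ is the expected derivative of $g$ along the vector $\operatorname{Cov}(D,Z)$.

For parts (b) of the theorems we also equalize the candidates. Given $0<\Delta\le\min_j\Delta_j$ and independent standard normal variables $\zeta_j$, put
$$D_j=\Delta^{1/2}W_j/\Delta_j+(1-\Delta/\Delta_j)_+^{1/2}\zeta_j. \tag{A.2}$$
Then $\operatorname{Var}D_j=1$ and $\operatorname{Cov}(Z,D_j)=\Delta^{1/2}$ for every $j$. At least a fraction $\kappa$ of the $D_j$ have mean zero.

## B A Correction Function for Large Libraries

Fix $\delta\in(0,1/4)$. In this appendix, constants $C$ depend only on $\delta$, and $o(1)$ terms vanish as $\kappa\to0$ uniformly in everything else. Put
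$$L=\log(1/\kappa),\qquad T=\frac{\{2(1-\delta)L\}^{1/2}}{1+\delta},\qquad \vartheta=\frac{(1-\delta)\pi}2,$$
and let $F(x)=\tanh(x/L)$ and $\Gamma(u)=\tan(\vartheta u)$. Define
$$K(x)=c_0\exp\Big\{-\frac{\delta x^2}{2(1+\delta)^2}\Big\}\int_{-T}^T\Big(1-\frac{|\omega|}T\Big)\cos(\omega x)\,d\omega,$$
with $c_0$ chosen so that $\int K=2$.

The inner integral is the Fejér kernel $2(1-\cos Tx)/(Tx^2)$. It has mass $2\pi$ and concentrates at zero as $T\to\infty$. Therefore $c_0\to1/\pi$ and, for each fixed $y>0$,
$$0\le K\le K(0)=\{1+o(1)\}T/\pi,\qquad \int_{-y}^yK\to2. \tag{B.1}$$

Let $D\sim N(b,R)$, where $R$ is any correlation matrix and $b\in[-\infty,\infty]^m$ has at least one finite coordinate. Let $\xi\sim N(0,R)$ be independent of $D$. Write $\partial$ for the derivative in $D$ along $\mathbf 1=(1,\ldots,1)^T$, and put $\Gamma_0(b)=\Gamma(\langle F(b)\rangle)$.

**Lemma 2.** *For all small $\kappa$ there is a function $g(D,\xi)$, not depending on $b$ or $R$, that is continuous on $[-\infty,\infty]^m\times\mathbb R^m$, is Lipschitz and continuously differentiable in the finite coordinates of $D$, and satisfies*
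$$\sup(|g|+|\partial g|)=o(1/\kappa), \tag{B.2}$$
$$E\{g-\Gamma_0(b)\}^2=o(1), \tag{B.3}$$
$$E\,\partial g\ge(1-2\delta)\,\vartheta\,\{1+\Gamma_0(b)^2\}\min\{\langle K(b)\rangle,\kappa K(0)\}. \tag{B.4}$$

*Proof. Step 1: deconvolution.* Let
$$\tilde K(x)=c_0\sqrt{1+\delta}\,\exp\Big\{-\frac{\delta x^2}{2(1+\delta)}\Big\}\int_{-T}^T\Big(1-\frac{|\omega|}T\Big)e^{(1+\delta)^2\omega^2/2}\cos\{(1+\delta)\omega x\}\,d\omega,$$
and let $\zeta\sim N(0,1+\delta)$. Completing the square for each $\omega$ gives $E\tilde K(x+\zeta)=K(x)$. Thus $\tilde K$ is even and has integral $2$. By the choice of $T$,
$$|\tilde K(x)|\le CT\kappa^{\delta-1}e^{-\delta x^2/(2+2\delta)}.$$
For $L\ge2$ we have the elementary bounds
$$\max\{1-|F(x)|,e^{-|x|}\}\le LF'(x)\le1,\qquad |F''|\le2F'/L. \tag{B.5}$$
The last implies $F'(x+y)\le F'(x)e^{2|y|/L}$.

Define
$$\chi(x)=\int_0^x\tilde K-F(x),\qquad \bar\chi(x)=E\chi(x+\zeta)=\int_0^xK-EF(x+\zeta).$$
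The tails satisfy $\int_{|x|}^\infty|\tilde K|\le CT\kappa^{\delta-1}e^{-|x|}$ and $\int_{|x|}^\infty K\le Ce^{-|x|}$. Comparing each term of $\chi$ and $\bar\chi$ with $\operatorname{sign}(x)$, and using (B.5), gives
$$|\chi|\le CT\kappa^{\delta-1}LF',\qquad |\bar\chi|\le CLF'. \tag{B.6}$$
Differentiation gives
$$|\chi'|\le CT\kappa^{\delta-1},\qquad \bar\chi'\ge K-\{1+o(1)\}F'. \tag{B.7}$$

*Step 2: definition of $g$.* Set $D'=D+\delta^{-1/2}\xi$ and $D''=D-\delta^{1/2}\xi$. These Gaussian vectors are uncorrelated and hence independent, and $D_j''\sim N(b_j,1+\delta)$. Put
$$u=\langle F(D')\rangle,\qquad d=\langle F'(D')\rangle.$$
Choose a continuously differentiable $w:[0,\infty)\to[0,1]$ with
$$w=1\text{ on }[0,\kappa^{1-\delta/4}],\qquad w=0\text{ on }[\kappa^{1-\delta/2},\infty),\qquad |xw'(x)|\le C/L.$$
This is possible because the two cutoffs differ by $\delta L/4$ on the log scale. Define
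$$g=\Gamma(u)+(1-\delta)\,\Gamma'(u)\,w(d)\,\langle\chi(D'')\rangle .$$
The continuity and smoothness claims are immediate.

On $[-1,1]$, $\Gamma$ and its first two derivatives are bounded by $C$, and $\Gamma'=\vartheta(1+\Gamma^2)\ge\vartheta$. Also $\partial u=d$, $|\partial d|\le2d/L$ and $d\,w(d)\le\kappa^{1-\delta/2}$. Hence
$$|\partial\{\Gamma'(u)w(d)\}|\le C(\kappa^{1-\delta/2}+L^{-2})\le C/L^2. \tag{B.8}$$
Together with (B.5)–(B.7), this gives $|g|+|\partial g|\le CT\kappa^{\delta-1}$, which proves (B.2).

*Step 3: concentration.* Put $u_0=\langle F(b)\rangle$ and $d_0=\langle F'(b)\rangle>0$. We have $E|u-u_0|\le C/L$.

The ratio $d/d_0$ is a weighted average, with nonrandom weights, of the ratios $F'(D_j')/F'(b_j)$ over finite $b_j$. The logarithm of the $j$th ratio is at most $2|D_j'-b_j|/L$ in absolute value. The same holds with $D''$ in place of $D'$. Jensen's inequality therefore gives, whatever $R$ is,
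$$E|d/d_0-1|=o(1),\qquad E(d_0/d)^2\le C,\qquad E\langle F'(D'')\rangle^2\le Cd_0^2. \tag{B.9}$$
By independence, (B.6), (B.9) and $w(d)\le\kappa^{1-\delta/2}/d$,
$$E\{w(d)\langle\chi(D'')\rangle\}^2\le C\,\frac{\kappa^{2-\delta}}{d_0^2}\,(T\kappa^{\delta-1}Ld_0)^2=CT^2L^2\kappa^\delta=o(1).$$
Since $E\{\Gamma(u)-\Gamma(u_0)\}^2=o(1)$, this proves (B.3).

*Step 4: the mean derivative.* Independence of $D'$ and $D''$ gives
$$E\,\partial g=E\{\Gamma'(u)d\}+(1-\delta)E[\partial\{\Gamma'(u)w(d)\}]\langle\bar\chi(b)\rangle+(1-\delta)E\{\Gamma'(u)w(d)\}\langle\bar\chi'(b)\rangle .$$
The first term is $\{1+o(1)\}\Gamma'(u_0)d_0$ by Step 3. The second is $O(d_0/L)$ by (B.6) and (B.8).

For the third, $w$ is Lipschitz on the log scale, so Step 3 gives $E\{\Gamma'(u)w(d)\}=\Gamma'(u_0)\bar w$ with $0\le\bar w=w(d_0)+o(1)$. Using (B.7), for small $\kappa$,
$$\frac{E\,\partial g}{\Gamma'(u_0)}\ge\{1-(1-\delta)\bar w-o(1)\}d_0+(1-\delta)\bar w\langle K(b)\rangle\ge\frac{\delta d_0}2+(1-\delta)\bar w\langle K(b)\rangle .$$
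Both terms on the right are nonnegative. If $d_0\le\kappa^{1-\delta/4}$, then $\bar w=1+o(1)$ and the second is at least $(1-2\delta)\langle K(b)\rangle$. Otherwise the first exceeds $\delta\kappa^{1-\delta/4}/2$, which is at least $\kappa K(0)$ for small $\kappa$. This proves (B.4). ∎

## C Least Favorable Trials

**Lemma 3.** *Consider a nearly disjoint library, and let $N=\lfloor1/\kappa\rfloor$. For every small $\varepsilon>0$ and any reals $t_1,\ldots,t_N$, there are $N$ Gaussian sequences in $\mathcal S_k$ with the following properties.*

*(i) Along the $i$th sequence, $\sqrt{nv}(\tau_n-\varepsilon^2)=t_i$.*

*(ii) They share the values $\sigma^2=(1+\varepsilon^2)/v$ and $\Delta_*$. These do not depend on the $t_i$, and $\Delta_*/\sigma^2\to1$ as $\varepsilon\to0$.*

*(iii) Outside an event of vanishing probability, the data of the $i$th trial can be simulated from one $N(t_i,1)$ observation without knowing $i$.*

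*Proof.* Start from the Gaussian SEM for all $P$ endpoints with $\gamma=\lambda_1=\varepsilon$, $\lambda_p=1$ for $p\ge2$, and all $\theta_p=1$. Thus $\beta_p=\sigma_{1p}=\varepsilon$ and $\sigma_{pq}=1$ for distinct $p,q\ge2$.

Divide the library into $N$ groups of at least $k$ candidates each, and put $y_{ni}=1+t_i/(\varepsilon^2\sqrt{nv})$. For each candidate $j$ in group $i$ and all distinct $p,q\in S_j$, reset $\sigma_{pq}=1/y_{ni}$. No pair lies in two sets, so this defines a single matrix $\Sigma_n$. It converges to the starting covariance matrix and is positive definite for large $n$.

In the $i$th sequence, let
$$Y\mid A\sim N\{\beta(A-EA),\Sigma_n\},\qquad \beta_1=\varepsilon^2y_{ni},\qquad \beta_p=\varepsilon\quad(p\ge2).$$
Every candidate in group $i$ is then an exact SEM. Its parameters are $\gamma=\lambda_1=\varepsilon y_{ni}^{1/2}$ and $\lambda_p=y_{ni}^{-1/2}$, and its residual variances tend to one. The sequences are regular because the limiting $\Omega$ is nonsingular and (1) has a Jacobian of full row rank. Property (i) is immediate.

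All $N$ sequences converge to the starting model, so they share $\sigma^2$ and $\Delta_*$. The ratio $\Delta_j/\sigma^2$ is the squared multiple correlation of $e^T\Xi$ with $H_j\Xi$. The gradient of the component $\beta_1\sigma_{rs}-\beta_r\sigma_{1s}$ tends to $e$ as $\varepsilon\to0$, and $\Omega$ is continuous in $\varepsilon$. The correlation therefore tends to one, which proves (ii).

The law of the treatments and secondary endpoints does not depend on $i$. Given these, the primary endpoints follow a normal regression whose only unknown is the coefficient $\beta_1$ of $A-EA$. A sufficient statistic is thus normal with mean $t_i$ and variance
$$\operatorname{Var}(Y_1\mid A,Y_2,\ldots,Y_P)\,\frac{nv}{\sum_{l=1}^n(A_l-EA)^2}\ \overset p\to\ 1+\frac{\varepsilon^2}P>1.$$
When this variance exceeds one, the statistic can be generated by adding noise to an $N(t_i,1)$ observation. Sufficiency then gives (iii). ∎

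In both lower bounds we weight the sequences by
$$p_i=\frac2{N+1}\sin^2\frac{\pi i}{N+1},\qquad i=0,\ldots,N+1. \tag{C.1}$$
These weights sum to one, and $p_0=p_{N+1}=0$.

## D Proof of Theorem 1

**Part (a).** Work in the Gaussian problem of Appendix A. Put $x=k/m\ge\kappa$, $c=c(x)$, $\Delta=\min_j\Delta_j$ and, for this part only, $D_j=W_j/\Delta_j^{1/2}$. The limiting error is $Z-\Delta^{1/2}\langle\psi_c(D)\rangle$. The case $c=\infty$ occurs only when all retained candidates are correct, and then all $D_j$ are finite.

Stein's identity gives $E\{Z\psi_c(D_j)\}=\Delta_j^{1/2}\Pr(|D_j|<c)$. With Jensen's inequality,
$$E\{Z-\Delta^{1/2}\langle\psi_c(D)\rangle\}^2\le1-\frac\Delta m\sum_{j=1}^m\big\{2\Pr(|D_j|<c)-E\psi_c(D_j)^2\big\}. \tag{D.1}$$
If $x=1$, every summand equals one. Otherwise every summand is at least $-c^2$, and the summand of a correct candidate equals
$$2\Phi(c)-1+2c\phi(c)-2c^2\Phi(-c)=2\Phi(c)-1+c^2(1-x)/x$$
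by (2). In both cases the average of the summands is at least $x[2\Phi\{c(x)\}-1]$. This quantity increases with $x$, because the left side of (2) decreases in $c$. Since $x\ge\kappa$ and $\Delta\ge\Delta_*$, the bound follows.

If $k=1$ and only candidate $j$ has $h_j(\mu)=0$, then $\hat J=\{j\}$ and $\hat\tau_{\rm Avg}=\hat\tau_j$ with probability tending to one. If no candidate has $h_j(\mu)=0$, every $Q_j$ is of order $n$, and $\hat J$ is empty with probability tending to one.

**Part (b).** Take $\Delta=\min_j\Delta_j$ and form $D$ by (A.2), with mean $b$. Use the estimator with limiting error $Z-a\Delta^{1/2}g(D,\xi)$, where $g$ is from Lemma 2 and
$$a=2(1-2\delta)\,\vartheta\,\kappa K(0).$$
By Stein's identity, its mean squared error is $1-\Delta(2aE\,\partial g-a^2Eg^2)$.

The correct candidates give $\langle K(b)\rangle\ge\kappa K(0)$. Hence (B.3) and (B.4) imply
$$2aE\,\partial g-a^2Eg^2\ge a^2\{1+\Gamma_0(b)^2\}-a^2\{\Gamma_0(b)^2+o(1)\}=a^2\{1-o(1)\}.$$
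By (B.1),
$$a^2=\{1+o(1)\}\,\frac{(1-2\delta)^2(1-\delta)^3}{(1+\delta)^2}\;2\kappa^2\log(1/\kappa).$$
Since $\delta$ is arbitrary, (b) follows.

**Part (c).** Put
$$\omega^2=2\log N+4\log\log N,\qquad t_i=2\pi i/\omega\quad(i\in\mathbb Z),\qquad \Lambda=2\pi(N+1)/\omega.$$
With the weights (C.1), let $f(x)=\sum_{i=1}^Np_i\phi(x-t_i)$ and $I=\int f'^2/f$. By Brown's (1971) identity, the Bayes risk for estimating $t_i$ from one $N(t_i,1)$ observation under squared error is $1-I$.

Suppose that an estimator guarantees the share $G'$, and apply it to the sequences of Lemma 3. Projecting $\sqrt{nv}(\hat\tau-\varepsilon^2)$ onto $[t_1,t_N]$ does not increase its error, and it makes the truncation in the AMSE inactive for large $B$. Lemma 3(iii) therefore gives
$$1-I\le v(\sigma^2-G'\Delta_*).$$
Letting $\varepsilon\to0$ yields $G'\le I$. It remains to show that $I\le\{2+o(1)\}\log N/N^2$.

Let $f_0(x)=(2/\Lambda)\sin^2(\pi x/\Lambda)$ on $[0,\Lambda]$, and $f_0=0$ elsewhere. Its derivative is Lipschitz with constant $O(\Lambda^{-3})$, and $\int_0^\Lambda f_0'^2/f_0=4\pi^2/\Lambda^2$. With $\nu_i(x)=(2\pi/\omega)\phi(x-t_i)$,
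$$f=\sum_{i\in\mathbb Z}\nu_if_0(t_i),\qquad f'=\sum_{i\in\mathbb Z}\nu_i\,(t_i-x)f_0(t_i).$$

Poisson summation gives $\sum_i\nu_i(x)=1+2\sum_{l\ge1}e^{-l^2\omega^2/2}\cos(l\omega x)$. Put $r_N=\omega^2e^{-\omega^2/2}=o(1/N)$. Differentiating this identity twice shows that, uniformly in $x$,
$$\sum_i\nu_i=1+O(r_N),\qquad \sum_i\nu_i\,(t_i-x)=O(r_N),\qquad \sum_i\nu_i\,(t_i-x)^2=1+O(r_N).$$
Also $\sum_i\nu_i|t_i-x|^3=O(1)$. Expanding $f_0(t_i)$ around $x$ gives
$$f=\{1+O(r_N)\}f_0+O(r_N|f_0'|)+O(\Lambda^{-3}),$$
$$f'=\{1+O(r_N)\}f_0'+O(r_Nf_0)+O(\Lambda^{-3}).$$

Let $\mathcal I=[\Lambda^{1/4},\Lambda-\Lambda^{1/4}]$. On $\mathcal I$ we have $f_0\ge8\Lambda^{-5/2}$ and $|f_0'|\le2\Lambda^{-1/4}f_0$, so $f=\{1+o(1)\}f_0$ uniformly. Minkowski's inequality then gives
$$\Big(\int_{\mathcal I}f'^2/f\Big)^{1/2}\le\{1+o(1)\}\frac{2\pi}\Lambda+O(r_N)+O(\Lambda^{-5/4})=\{1+o(1)\}\frac{2\pi}\Lambda .$$

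Off $\mathcal I$, use the Cauchy–Schwarz bound $f'^2/f\le\sum_ip_i(t_i-x)^2\phi(x-t_i)$. Atoms within $2\Lambda^{1/4}$ of $0$ or $\Lambda$ contribute to the integral at most their total weight, which is $O(\Lambda^{-9/4})$. The other atoms contribute at most $\int_{|y|>\Lambda^{1/4}}y^2\phi(y)\,dy$. Both amounts are $o(\Lambda^{-2})$. Therefore
$$I\le\{1+o(1)\}\frac{\omega^2}{(N+1)^2}=\{2+o(1)\}\frac{\log N}{N^2}.$$
Since $N=\lfloor1/\kappa\rfloor$, the proof is complete. ∎

## E Proof of Theorem 2

**Part (a).** Work in the Gaussian problem, and put $X_j=Z-W_j/\Delta_j$. By Lemma 1, the vector $X$ is uncorrelated with $Z$ and hence independent of it. For a correct candidate, $X_j$ is centered with variance $1/\Delta_j-1\le\varsigma^2$, so $\Pr(|X_j|<t)\ge p_t$.

The limiting error $\hat y$ minimizes $(y-Z)^2/2+a\langle|y-X|\rangle$. We have $|\hat y-Z|\le a$, and $\hat y$ is unchanged if each $X_j-Z$ is clipped to $[-2a,2a]$. The correction $\hat y-Z$ therefore extends continuously to infinite $W_j$.

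Let $\operatorname{sg}(x)=1$ for $x>0$ and $-1$ otherwise. The one-sided derivatives of the objective show that
$$\hat y\ge t\iff Z\ge t+a\langle\operatorname{sg}(t-X)\rangle,\qquad \hat y\le-t\iff -Z\ge t+a\langle\operatorname{sg}(t+X)\rangle .$$
Condition on $X$. Since $a\le t$ and $\Phi$ is convex on $(-\infty,0]$,
$$\Pr(|\hat y|\ge t)\le E\big\langle\Phi\{-t-a\operatorname{sg}(t-X)\}+\Phi\{-t-a\operatorname{sg}(t+X)\}\big\rangle .$$
The $j$th summand equals $2\Phi(-t-a)$ if $|X_j|<t$, and $\Phi(-t-a)+\Phi(-t+a)$ otherwise. The average of the probabilities $\Pr(|X_j|<t)$ is at least $\kappa p_t$, which gives the stated bound.

At $t=z$ and $a=0$, the bound equals $\alpha$ and has derivative $-2\kappa p_z\phi(z)<0$ in $a$. It is thus below $\alpha$ for some $a>0$. By continuity it remains so for some $t<z$, and hence $t^*<z$.

**Part (b).** Form $D$ by (A.2) with $\Delta=\rho$, and now put $X=Z\mathbf 1-D/\sqrt\rho$. Then $X$ is independent of $Z$, and every $X_j$ has variance $\varsigma^2$. Draw $\xi$ with the correlation matrix of $X$. With $g$ from Lemma 2, set
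$$a=\frac{2(1-2\delta)\vartheta\kappa}z,\qquad x(y)=a\,g\Big(\frac{y\mathbf 1-X}\varsigma,\xi\Big).$$
By (B.2), $\sup(|x|+|x'|)=o(1)$. For small $\kappa$, the map $y\mapsto y+x(y)$ is therefore strictly increasing, and the equation $y+x(y)=Z$ has a unique root $\hat y$.

The correction $\hat y-Z$ is the root in $y$ of
$$y+a\,g\{(y\mathbf 1+D/\sqrt\rho)/\varsigma,\xi\}=0.$$
It is thus a continuous function of $(D,\xi)$, and $\hat y$ is the limiting error of an estimator.

Take $t=z-(1-\delta)za^2/2$. The function $x(\cdot)$ is independent of $Z$, so
$$\Pr(|\hat y|\ge t)=E\,\Phi\{-t-x(t)\}+E\,\Phi\{-t+x(-t)\}. \tag{E.1}$$

Let $b=-EX/\varsigma$ and $\Gamma_0=\Gamma_0(b)$. Since $F'\le1/L$, we have $\Gamma_0(b+y\mathbf 1)=\Gamma_0+o(1)$ for bounded $y$. The correct candidates give $\langle K(b+y\mathbf 1)\rangle\ge\kappa K(y)$. Integrating (B.4) over $|y|\le t/\varsigma$ and using (B.1),
$$E\{x(t)-x(-t)\}\ge a(1-2\delta)\vartheta\kappa\{1+\Gamma_0^2-o(1)\}\int_{-t/\varsigma}^{t/\varsigma}K=za^2\{1+\Gamma_0^2-o(1)\}.$$
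By (B.3), $Ex(\pm t)^2=a^2\{\Gamma_0^2+o(1)\}$. Since $\sup|x|=o(1)$, we also have $E|x(\pm t)|^3=o(a^2)$.

A second-order expansion of (E.1) now gives
$$\begin{aligned}\Pr(|\hat y|\ge t)&\le2\Phi(-t)-\phi(t)za^2(1+\Gamma_0^2)+t\phi(t)a^2\Gamma_0^2+o(a^2)\\&=\alpha-\delta z\phi(z)a^2+o(a^2).\end{aligned}$$
Thus $t$ is attainable for small $\kappa$, and
$$z-t=(1-\delta)^3(1-2\delta)^2\,\frac{\pi^2\kappa^2}{2z}.$$
Since $\delta$ is arbitrary, (b) follows.

**Part (c).** We first show that, for $p,p'\ge0$ and $s>0$,
$$\int\min\{p\,\phi(x+s),p'\phi(x-s)\}\,dx\ge(p+p')\Phi(-s)-\frac{\phi(s)}s\big(\sqrt p-\sqrt{p'}\big)^2. \tag{E.2}$$
If $pp'=0$, this follows from $\Phi(-s)\le\phi(s)/s$. Otherwise put $\theta=\frac12\log(p/p')$. The integral equals $\sqrt{pp'}\,\Psi(\theta)$, where
$$\Psi(\theta)=e^\theta\Phi(-s-\theta/s)+e^{-\theta}\Phi(-s+\theta/s).$$
Differentiation gives $\Psi(0)=2\Phi(-s)$, $\Psi'(0)=0$ and
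$$\Psi''(\theta)-\Psi(\theta)=-\frac{2\phi(s)}s\,e^{-\theta^2/(2s^2)}\ge-\frac{2\phi(s)}s .$$
Therefore
$$\begin{aligned}\Psi(\theta)&=\Psi(0)\cosh\theta+\int_0^\theta\sinh(\theta-y)(\Psi''-\Psi)(y)\,dy\\&\ge2\Phi(-s)\cosh\theta-\frac{2\phi(s)}s(\cosh\theta-1).\end{aligned}$$
Since $2\sqrt{pp'}\cosh\theta=p+p'$, this is (E.2).

Now let $t$ be attainable and let $s>t$. Apply Lemma 3 with $t_i=2si$, taking $\varepsilon$ so small that $\Delta_*\ge\rho\sigma^2$ and $t\sqrt{1+\varepsilon^2}<s$. With probability tending to one, the CI contains at most one of the $N$ possible treatment effects. It therefore identifies $i$ with limiting error probability at most $\alpha$.

Put $f_i(x)=p_i\phi(x-t_i)$ with the weights (C.1), so that $f_0=f_{N+1}=0$. By Lemma 3(iii), $\alpha$ is at least the Bayes error of identifying $i$ from one normal observation:
$$\alpha\ge\int\Big(\sum_if_i-\max_if_i\Big)\ge\sum_{i=0}^N\int\min(f_i,f_{i+1}).$$
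For the second inequality, bound each minimum by the term whose index is farther from a maximizing index.

The weights satisfy
$$\sum_{i=0}^N\big(\sqrt{p_{i+1}}-\sqrt{p_i}\big)^2=2-2\cos\frac\pi{N+1}\le\pi^2\kappa^2.$$
Summing (E.2) thus gives $\alpha\ge2\Phi(-s)-\pi^2\kappa^2\phi(s)/s$. Letting $s\downarrow t$ proves the inequality in (c).

Finally, fix $\delta>0$ and take $t=z-(1+\delta)\pi^2\kappa^2/(2z)$. Then
$$2\Phi(-t)-\pi^2\kappa^2\phi(t)/t=\alpha+\delta\pi^2\kappa^2\phi(z)/z+o(\kappa^2),$$
which exceeds $\alpha$ for small $\kappa$. This $t$ is not attainable, and so neither is any smaller value. Since $\delta$ is arbitrary, the lower bound on $t^*$ follows. ∎
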